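# Nearly Tight Bounds for Embedding Hausdorff Metrics over Low-Dimensional Norms into $l_\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to search a database of $s$-point subsets of $\mathbb R^d$ under the Hausdorff metric is to map the sets into $l_\infty$. The map should be a contraction under which sets at distance at least 1 remain at distance at least $c$. Farach-Colton and Indyk gave such a map whose dimension is quadratic in $s$ and exponential in $d$. They expected that superlinear growth in $s$ and exponential growth in $d$ are both unavoidable.

We prove that for every fixed norm on $\mathbb R^d$ and every fixed $0<c<1$, the least possible dimension is
$$s\,(\log\log s)^{d+o(1)}.$$
In particular, no constant-distortion embedding into $l_\infty$ has dimension $O(s)$, even for subsets of the line. The lower bound applies to arbitrary maps and uses Brouwer's fixed point theorem to find the hard sets. The upper bound concerns one distance threshold, holds on all of $\mathbb R^d$, and is an existence result.

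## 1 Introduction

The Hausdorff distance is a standard way to compare point patterns. Let $H^s(X)$ be the space of sets of at most $s$ points of $X$ under this distance. Farach-Colton and Indyk [9] reduced near neighbor search in $H^s(X)$ to the same problem in $l_\infty^E$, where the data structure of [12] applies. Their reduction uses a *$c$-embedding*: a contraction under which sets at distance at least 1 stay at distance at least $c$. The query time grows linearly with $E$, so it is important to know how small $E$ can be.

For the box $[0,I]^d$, with $d$ and $c$ fixed, they obtained $E=O(s^2\log I)$, with a constant exponential in $d$. They also proved a nearly quadratic lower bound, but only for $c>1/2$ and $d\ge2\log s$. That bound does not separate the effect of $s$ from that of $d$, and they suggested that both a superlinear dependence on $s$ and an exponential dependence on $d$ are needed.

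Later work addressed embeddings that are valid at all scales. Kovalev [14] showed that $H^s(\mathbb R^d)$ has a bi-Lipschitz embedding into a finite-dimensional space. Backurs and Sidiropoulos [5] gave an embedding into $l_\infty$ with dimension and distortion $s^{O(s+d)}$. For fixed $d$, we know of no earlier lower bound beyond the $\Omega(s)$ that follows from a volume argument.

**Our results.** We determine the optimal dimension for fixed $d$ up to a power of $\log\log\log s$. Write
$$\Lambda=\frac{\log\log s}{\log\log\log s}.$$

- For every fixed norm on $\mathbb R^d$ and fixed $0<c<1$, there is a $c$-embedding of the whole space $H^s(\mathbb R^d)$ with $E=O(s(\log\log s)^d\log\log\log s)$ (Theorem 1). We do not claim that it can be evaluated efficiently.
- For fixed $c$, large $s$ and $d\le\sqrt{\log s}$, every $c$-embedding of $H^s(l_\infty^d)$ has $E\ge s\cdot\Omega(\Lambda)^d$ (Theorem 2). A box of side $\Lambda s^{1/d}$ already forces this.

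Thus both dependences anticipated in [9] occur, and they multiply. However, the excess over linear is only a power of $\log\log s$, and the exponent of that power is the dimension of the ground space.

The upper bound treats coordinates as names that must be handed to the points of a set and must change slowly as the set moves. Naming by rank comes from distributed renaming [3], and our labelings are colorings of a neighborhood graph in the sense of Linial [15]. We resolve collisions in rounds, as in [13], using the selectors of [8]. Scales are combined by Assouad's method [2].

For the lower bound, we surround a point with the points that compete for its coordinates, then with their competitors, and so on. Layers of competitors also appear in the coloring lower bound of [11], and a $\log\log$ barrier is known for parallel compaction [7]. Our difficulty is that an arbitrary embedding may reassign its coordinates when the competitors are inserted. The main new step is to obtain a self-consistent system of competitors as a fixed point. Coordinates that are rarely used are handled by small-set expansion, following the approach of Friedgut [10] and Austin [4] to small influences.

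**Outline.** §2 contains definitions and two standard tools. §3 proves the two bounds, §4 draws consequences, and §5 lists what remains open.

## 2 Preliminaries

**Metric spaces.** Logarithms are to base 2. We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$, and $x\vee y$ is the coordinatewise maximum. A vector is *$n$-sparse* if it has at most $n$ nonzero entries. A *contraction* is a 1-Lipschitz map. Vectors other than points of the ground space are always compared in the sup norm. The box $[0,I]^d$ with the sup norm is denoted by $[0,I]^d_\infty$.

**Hausdorff metric.** The space $H^s(X)$ consists of the nonempty subsets of $X$ with at most $s$ points. Its metric is
$$d_H(A,B)=\max\Big\{\max_{a\in A}\operatorname{dist}(a,B),\ \max_{b\in B}\operatorname{dist}(b,A)\Big\}.$$

**Definition 1** *A $c$-embedding is a contraction $f:H^s(X)\to l_\infty^E$ such that $d_H(A,B)\ge1$ implies $\|f(A)-f(B)\|_\infty\ge c$.*

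After scaling, a bi-Lipschitz embedding with distortion $D$ is a $1/D$-embedding.

**Selectors.** A family $\mathcal S$ of sets *isolates* $z$ in $Z$ if $S\cap Z=\{z\}$ for some $S\in\mathcal S$. The following relaxation of superimposed codes is due to De Bonis, Gąsieniec and Vaccaro [8].

**Lemma 1** *For $1\le m\le n\le N$ there is a family of $O\big(\frac{n^2}{m}\log\frac{2N}{n}\big)$ subsets of $[N]$ that, in every $Z\subseteq[N]$ with $|Z|\le n$, fails to isolate at most $m-1$ elements.*

**Proof:** It suffices to consider $|Z|=n$. A random set of density $1/n$ isolates some member of a given $m$-subset of $Z$ with probability at least $m/(en)$. There are at most $(2eN/n)^n$ choices of $Z$ and the subset. By a union bound, any number of independent sets exceeding $(en^2/m)\ln(2eN/n)$ succeeds with positive probability. ■

**Expansion.** Let $G(t)=4^{-2^t}$, and let $\mu_G$ be the probability measure on $[0,\infty)$ with $\mu_G((t,\infty))=G(t)$. It has an atom of mass $3/4$ at 0. Let $U^\eta$ be the open $\eta$-neighborhood of $U$ in the sup norm. Inequalities of the following type are known [6]. A discrete version with doubly exponential tails underlies the near neighbor lower bound of Andoni, Croitoru and Pătraşcu [1].

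**Lemma 2** *Let $\mu$ be a finite product of copies of $\mu_G$ and of the uniform measure on $[0,1]$. Let $0<\eta\le1$ and $\rho=2^{-\eta}$. Then $\mu(U^\eta)\ge\mu(U)^\rho$ for every Borel set $U$.*

**Proof:** We use two elementary bounds for $\rho\in[\frac12,1]$ and $y\in[0,1]$:
$$y^\rho\le1-\rho(1-y),\qquad 4^{\rho-1}\le\rho.$$
Assume that $U$ is nonempty, and consider first a single factor. For the uniform measure, $\mu(U^\eta)\ge\min(1,\mu(U)+\eta)$. This suffices because $y^\rho-y\le1-\rho\le\eta$.

For $\mu_G$, let $b=\inf U$. If $b\ge\eta$, then $U^\eta\setminus U$ contains $(b-\eta,b)$, which has measure $G(b)^\rho-G(b)$. The function $y^\rho-y$ is nondecreasing on $[0,\frac14]$, and $\mu(U)\le G(b)\le\frac14$. The inequality follows.

If $b<\eta$, the complement $V$ of $U^\eta$ lies in $[\eta,\infty)$, and $V^\eta$ misses $U$. The previous case gives $\mu(V)^\rho\le1-\mu(U)$. Since $\mu(V)\le\frac14$, we get $\mu(V)\le\rho(1-\mu(U))$, and hence $\mu(U^\eta)\ge\mu(U)^\rho$.

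Finally, suppose that $\mu=\mu_1\times\mu_2$ and that both factors satisfy the lemma. Put $g(x)=\mu_2(U_x)^\rho$, where $U_x$ is the section of $U$ over $x$. Over every point of $\{g>t\}^\eta$, the section of $U^\eta$ has measure greater than $t$. By Minkowski's inequality,
$$\mu(U^\eta)\ge\int_0^1\mu_1(g>t)^\rho\,dt\ge\|g\|_{L_{1/\rho}(\mu_1)}=\mu(U)^\rho.\qquad\blacksquare$$

## 3 Embeddings of Hausdorff metrics over low-dimensional norms

### 3.1 Upper bound, $H^s(X)$

**Theorem 1** *Let $X$ be a $d$-dimensional normed space and let $0<c<1$. Then $H^s(X)$ has a $c$-embedding into $l_\infty^E$ with*
$$E=O\big(s(\log\log s)^d\log\log\log s\big).$$
*The constant depends only on $X$ and $c$.*

In this subsection all constants may depend on $X$ and $c$. We assume that $s$ is large and $c\ge\frac12$. Identify $X$ with $\mathbb R^d$ so that its norm is at least the sup norm.

All radii below are powers of two. An *$r$-cell* is a half-open cube of the grid $r\mathbb Z^d$. A ball of radius $r$ meets at most $3^d$ of these cells. For $r'\le r$, the *position* of an $r'$-cell inside its $r$-cell takes $(r/r')^d$ values.

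A *marked set* is a pair $(a,A)$ with $a\in A\in H^s(X)$. A *labeling* $\chi$ assigns labels from a finite set to some of the marked sets. Its *profile at radius $r$* is the vector $u(A)$, indexed by labels, given by
$$u_z(A)=\Big(1-\tfrac1r\inf\{d_H(A,B):\chi(b,B)=z\}\Big)_+.$$
The profile is $1/r$-Lipschitz, and $u_z(A)=1$ when $z=\chi(a,A)$.

**Definition 2** *A labeling $\chi$ is an $r$-labeling if $\chi(a,A)=\chi(b,B)$ and $d_H(A,B)\le r$ imply that $a$ and $b$ lie in the same $r$-cell. Its load is the maximum, over $A$, of the number of labels $\chi(b,B)$ with $d_H(A,B)\le r$. Its multiplicity is the corresponding maximum when $b$ is also confined to a single $r$-cell.*

The load is at most $3^ds$ times the multiplicity, and it bounds the sparsity of the profile at radius $r$. We first construct labelings with few labels and then convert them into coordinates.

**Lemma 3** *For every $r$ there is an $r$-labeling of all marked sets with $O(s^{d+1})$ labels and multiplicity at most 2.*

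**Proof:** Choose $R$ with $16\cdot3^dsr\le R<32\cdot3^dsr$, and order the $R$-cells linearly. Put $\phi_Q(A)=(1-\operatorname{dist}(Q,A)/R)_+$. At most $3^ds$ of these numbers are nonzero, so
$$\sum_Q|\phi_Q(A)-\phi_Q(B)|\le\tfrac14\quad\text{when }d_H(A,B)\le2r.$$
Let $\Sigma(a,A)$ be the sum of $\phi_Q(A)$ over all cells up to and including the cell of $a$. Label $(a,A)$ by $\lfloor2\Sigma(a,A)\rfloor$ together with the position of the $r$-cell of $a$ in its $R$-cell.

Suppose that $d_H(A,B)\le2r$. If the $R$-cell of $b$ comes after that of $a$, then $\Sigma(b,B)\ge\Sigma(a,A)+\frac34$, so the labels differ. If the two $R$-cells coincide, the sums differ by at most $\frac14$. This gives the bound on the multiplicity. ■

The next lemma reduces the number of labels exponentially, apart from a remainder of small load. It groups labels into blocks and hashes each place in a block with a different function.

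**Lemma 4** *Let $\chi$ be an $r$-labeling with multiplicity at most $\mu=O(1)$ and at most $s2^\ell$ labels, where $\ell\ge2$ is an integer. Let $m$ be a power of two with $\ell\le m\le\min(2^\ell,s)$, and let $r'=r/(32m)$. The domain of $\chi$ can be split into the domains of two $r'$-labelings:*

- *a main labeling with $sm^{O(1)}$ labels and multiplicity at most $4\mu$;*
- *a remainder with $s2^{O(\ell)}$ labels and load $O(s\ell^2/m)$.*

**Proof:** Place the labels at the leaves of $\lceil s/m\rceil$ complete binary trees of height $h=\ell+\log m\le2\ell$. Let $u$ be the profile of $\chi$ at radius $r$, with value 0 at unused leaves. For a node $\nu$, let $\theta_\nu(A)$ be the $m$-th largest entry of $u(A)$ below $\nu$, or 0 if $\nu$ has fewer than $m$ leaves.

Let $z=\chi(a,A)$, and let $\nu_0,\dots,\nu_h=z$ be its path from the root. The numbers $\theta_{\nu_i}(A)$ are nonincreasing and end with 0. Put
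$$t=\Big\lfloor\sum_{i=0}^{h-1}\min\big(1,(4\theta_{\nu_i}(A)-1)_+\big)\Big\rfloor,$$
and call $\nu=\nu_t$ the *block* of $(a,A)$. By monotonicity, $\theta_\nu(A)<\frac12$. Also, either $\nu$ is a root or its parent has $\theta>\frac14$. Define the *rank* of $(a,A)$ to be $\lfloor2\Sigma\rfloor$, where
$$\Sigma=\sum_{y\text{ below }\nu,\ y\le z}(2u_y(A)-1)_+.$$
Fewer than $m$ terms of this sum are nonzero, so there are at most $2m$ ranks.

If $d_H(A,B)\le2r'$, then $\|u(A)-u(B)\|_\infty\le1/(16m)$. For a fixed $z$, the sum defining $t$ therefore changes by at most $4h/(16m)\le\frac12$. For a fixed $z$ and a node $\nu$ with $\theta_\nu<\frac12$ at both sets, $\Sigma$ changes by at most $\frac14$. As in Lemma 3, this has two consequences:

- Marked sets with $d_H(A,B)\le2r'$ that have the same block and rank have the same $\chi$-label.
- As $B$ ranges over a ball of radius $r'$, one $\chi$-label gives rise to at most two blocks, each with at most two ranks.

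Let $\omega\in\Omega$ consist of the rank and the position of the $r'$-cell of $a$ in its $r$-cell. Here $|\Omega|=2m(32m)^d$. We have shown that $(\nu,\omega)$ is an $r'$-labeling of multiplicity at most $4\mu$.

Let $V(A)$ be the set of blocks of marked sets $(b,B)$ with $d_H(A,B)\le2r'$. If such a block is not a root, its parent has $\theta(A)>0$ and thus lies above at least $m$ nonzero entries of $u(A)$. Hence
$$|V(A)|\le n':=\lceil s/m\rceil+2h\lfloor3^d\mu s/m\rfloor=O(s\ell/m).$$

For each $\omega$, choose an independent random function $\zeta_\omega$ from the nodes to $[n'|\Omega|]$. Fix an ordered set $V$ of at most $n'$ nodes. Call $(\nu,\omega)\in V\times\Omega$ a *repeat* if $\zeta_\omega(\nu)=\zeta_\omega(\nu')$ for an earlier $\nu'\in V$.

Given the earlier values, each pair is a repeat with probability at most $1/|\Omega|$. So the number $Y$ of repeats satisfies $\mathbb E\,2^Y\le e^{n'}$. There are at most $2^{h+1}n'$ nodes, and so at most $(e2^{h+1})^{n'}$ sets $V$. By a union bound, we can fix the functions so that $Y<(h+5)n'$ for every $V$. Then, in every $V$, only $O(n'\ell)$ pairs $(\nu,\omega)$ collide with another node of $V$.

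Call $(a,A)$, with label $(\nu,\omega)$, *clean* if no marked set $(b,B)$ with $d_H(A,B)\le r'$ has a block $\nu'\ne\nu$ with $\zeta_\omega(\nu')=\zeta_\omega(\nu)$.

The main labeling gives each clean marked set the label $(\omega,\zeta_\omega(\nu))$. If two clean marked sets within distance $r'$ receive the same label, they have the same $(\nu,\omega)$. So this is an $r'$-labeling. It has $n'|\Omega|^2=sm^{O(1)}$ labels, and its multiplicity is at most $4\mu$ because its label is a function of $(\nu,\omega)$.

The remainder gives every other marked set the label $(\nu,\omega)$. Each such label occurring within distance $r'$ of $A$ is a colliding pair in $V(A)$. The load is therefore $O(n'\ell)=O(s\ell^2/m)$. ■

The factor $\log\log s$ enters through the following lemma.

**Lemma 5** *Let $n\le N$, and let $k$ be an integer with $(3/2)^k>1+\frac12\log n$. Consider the pairs $(z,x)$ in which $x\in[0,1]^N$ is $n$-sparse and $x_z=1$. They can be colored with $O(n\log(2N/n))$ colors so that, if $(z,x)$ and $(z',x')$ have the same color and $z\ne z'$, then $\|x-x'\|_\infty\ge1/k$.*

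**Proof:** Put $b_j=n\,2^{2-2(3/2)^j}$. Then $b_0=n$, $b_{j+1}\le b_j/2$ and $b_k<1$. For each $j$ with $b_j\ge1$, take from Lemma 1 a family $\mathcal S_j$ that fails to isolate at most $\lfloor b_{j+1}\rfloor$ elements in any set of size at most $b_j$. Since $b_j^2/b_{j+1}=n\,2^{2-(3/2)^j}$, the families have total size $O(n\log(2N/n))$.

Let $x^0=x$ and
$$x^{j+1}_z=\min\Big(x^j_z,\ \min_{S\in\mathcal S_j,\,S\ni z}\ \max_{y\in S\setminus\{z\}}x^j_y\Big).$$
An empty maximum is 0 and an empty minimum is $\infty$. Each map $x\mapsto x^j$ is a contraction. Entries that are isolated in the support of $x^j$ become zero, so $x^j$ is $\lfloor b_j\rfloor$-sparse. In particular, the vector vanishes after at most $k$ rounds.

If $x_z=1$, then this entry drops by at least $1/k$ in some round $j$. Hence some $S\in\mathcal S_j$ containing $z$ satisfies $x^j_z\ge x^j_y+1/k$ for all other $y\in S$. Give $(z,x)$ the color $(j,S)$.

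If $(z',x')$ has the same color and $z'\ne z$, then $x^j_z-x^j_{z'}\ge1/k$ and $x'^j_{z'}-x'^j_z\ge1/k$. Thus $\|x^j-x'^j\|_\infty\ge1/k$. ■

Now let $k$ be the least integer with $(3/2)^k>1+\log s$. Fix a power of two $\alpha\le1$ such that $\alpha$-cells have diameter at most $1-c$.

**Lemma 6** *Let $\chi$ be an $r$-labeling with $N$ labels and load at most $n$, where $r\ge4k$ and $n(r/\alpha)^d\le s^2$. There is a contraction $g:H^s(X)\to[0,1]^E$, with $E=O(nr^d\log(2+N/n))$, that has the following property. If $(a,A)$ is labeled, $d_H(A,A')\le2$ and $\operatorname{dist}(a,A')\ge1$, then $\|g(A)-g(A')\|_\infty\ge c$.*

**Proof:** We may assume that $N\ge n$. Append to each label the position of the $\alpha$-cell of $a$ in its $r$-cell, and call the result $\hat\chi$. Its profile $u$ at radius $r$ has $N(r/\alpha)^d$ entries and is $n(r/\alpha)^d$-sparse.

Let $\pi(a,A)$ be the color that Lemma 5 gives to $(\hat\chi(a,A),u(A))$. Suppose that $\pi(a,A)=\pi(b,B)$ and $d_H(A,B)\le3$. Then $\|u(A)-u(B)\|_\infty\le3/r<1/k$, so the $\hat\chi$-labels agree. Consequently $a$ and $b$ lie in the same $\alpha$-cell.

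Let $g$ be the profile of $\pi$ at radius 1, and let $z=\pi(a,A)$. Then $g_z(A)=1$. If $\pi(b,B)=z$ and $d_H(A',B)<1$, then $d_H(A,B)<3$. It follows that
$$d_H(A',B)\ge\operatorname{dist}(b,A')\ge1-(1-c)=c.$$
Hence $g_z(A')\le1-c$. ■

**Proof of Theorem 1:** Choose powers of two $m_1=\Theta(\log^4s)$, $m_2=\Theta((\log\log s)^3)$ and $r_2\in[4k,8k)$. Set $r_1=32m_2r_2$ and $r_0=32m_1r_1$.

Start with the $r_0$-labeling of Lemma 3. Apply Lemma 4 with $\ell=\Theta(\log s)$ and $m=m_1$. Apply it again to the resulting main labeling, with $\ell=\Theta(\log\log s)$ and $m=m_2$. This gives three labelings whose domains cover all marked sets.

| Labeling | Radius | Labels | Load | Coordinates from Lemma 6 |
|---|---|---|---|---|
| First remainder | $O((\log\log s)^4)$ | $s^{O(1)}$ | $O(s/\log^2s)$ | $O(s)$ |
| Second remainder | $O(\log\log s)$ | $s(\log s)^{O(1)}$ | $O(s/\log\log s)$ | $O(s(\log\log s)^d)$ |
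| Main | $O(\log\log s)$ | $s(\log\log s)^{O(1)}$ | $O(s)$ | $O(s(\log\log s)^d\log\log\log s)$ |

Concatenating the three maps gives a contraction $g$, with coordinates in $[0,1]$, that separates by $c$ all pairs with $1\le d_H(A,B)\le2$.

It remains to handle larger distances. Put $g_j(A)=2^jg(2^{-j}A)$ and fix a set $A_0$. For $b=0,\dots,7$ let
$$F_b(A)=\sum_{i\ge1}16^{-i}\big(g_{b+8i}(A)-g_{b+8i}(A_0)\big).$$
Each $g_j$ is a contraction, so these series converge and define contractions. Our embedding is $(g_0,\dots,g_7,F_0,\dots,F_7)$.

Suppose that $2^j\le d_H(A,B)\le2^{j+1}$. Then $g_j$ separates $A$ and $B$ by at least $c2^j$, which settles the case $j\le7$. Otherwise write $j=b+8i$ with $i\ge1$. Bound the later terms of $F_b(A)-F_b(B)$ by contraction and the earlier terms by their ranges. This gives
$$\|F_b(A)-F_b(B)\|_\infty\ge16^{-i}2^j\Big(\frac12-\frac2{15}-\frac1{15}\Big)\ge0.3\cdot16^i>1.\qquad\blacksquare$$

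### 3.2 Lower bound, $H^s(l_\infty^d)$

**Theorem 2** *There is an absolute constant $s_0$ with the following property. Let $s\ge s_0$, $1\le d\le\sqrt{\log s}$, $0<c\le1$ and $I\ge\Lambda s^{1/d}$. Every $c$-embedding of $H^s([0,I]^d_\infty)$ into $l_\infty^E$ satisfies*
$$E\ge\frac{cs}{200}\left\lfloor\frac{c\Lambda}{400}\right\rfloor^d.$$

The hard sets consist of about $s/2$ anchors, each of which can send out up to $m^d$ points. A point that is out must be watched by some coordinate, and a coordinate can watch only $O(1/c)$ points at a time. Although only $s/2$ points may be out together, we show that the embedding must essentially reserve coordinates for all of them.

**Proof:** Let $m=\lfloor c\Lambda/400\rfloor$. We may assume that $m\ge1$. Put
$$n=\lfloor s/2\rfloor,\quad N=nm^d,\quad L=8m,\quad k=\lceil112m/c\rceil,\quad T=8/c.$$
Since $k\le113m/c\le\Lambda/3$, we have, for large $s$,
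$$k^d\ge\max(8m^d,4T),\qquad d(22k)^k\le\log n.\tag{1}$$
We will prove that $E\ge N/(8T)$, which implies the theorem.

Let $f$ be the embedding. By McShane's theorem [16], each coordinate $f_i$ extends to a contraction on all nonempty finite subsets of the box.

Choose $n$ anchors $o\in2L\mathbb Z^d$ such that the cubes $o+[0,L]^d$ lie in the box. This is possible because $2L\lceil n^{1/d}\rceil\le I$. Assign to each index $p\in[N]$ an anchor $o(p)$, using every anchor $m^d$ times. For $x\in[0,1]^N$ and $v=(v_1,\dots,v_N)\in([0,1]^d)^N$, define
$$A(x,v)=\{\text{anchors}\}\cup\{o(p)+Lx_pv_p:p\in[N]\}.$$
If $x$ is $n$-sparse, this set has at most $s$ points. The function $F_i(x,v)=f_i(A(x,v))/L$ is a contraction in each of its two arguments.

Obtain $v^p$ from $v$ by replacing the first coordinate $v_{p,1}$ of $v_p$ with $\min(v_{p,1}+1/L,1)$. The response of coordinate $i$ to point $p$ is
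$$a_{p,i}(x,v)=\tfrac12\,|F_i(x,v^p)-F_i(x,v)|.$$
This is also a contraction in each argument. From now on $v$ is uniformly distributed.

**Claim 1**

- *(a) For all $i$ and $x$, $\ \sum_p\Pr[a_{p,i}(x,v)>1/k]\le T$.*
- *(b) If $x$ is $n$-sparse and $x_p=1$, then $\Pr[\max_ia_{p,i}(x,v)\ge7/k]\ge\frac12$.*

**Proof:** For almost every $v$, the gradient of $F_i(x,\cdot)$ has $l_1$ norm at most 1. Integrating along the coordinate $v_{p,1}$ gives
$$\mathbb E\,a_{p,i}(x,v)\le\frac1{2L}\,\mathbb E\left|\frac{\partial F_i}{\partial v_{p,1}}\right|.$$
Sum over $p$ and apply Markov's inequality. The sum in (a) is then at most $k/(2L)\le T$.

For (b), consider the point $y=o(p)+Lv_p$ of $A(x,v)$. With probability at least $\frac78$, its displaced copy in $A(x,v^p)$ is at distance exactly 1 from $y$. The same cube contains at most $m^d$ other points of $A(x,v^p)$, and they do not depend on $v_p$. The probability that one of them is within distance less than 1 of $y$ is at most $m^d(2/L)^d\le\frac14$. Points in other cubes are at distance at least $L$.

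So, with probability at least $\frac12$, the two sets are at Hausdorff distance at least 1. In that case some $a_{p,i}$ is at least $c/(2L)\ge7/k$. □

*The competitors.* For $0\le t\le k$ put
$$\epsilon_t=k^{-d(22k)^t},$$
so that $\epsilon_{t+1}=\epsilon_t^{22k}$. By (1),
$$\epsilon_0\le\frac n{8N},\qquad\epsilon_0\le\frac1{4T},\qquad\epsilon_{k-1}^{-4}\le\frac n2,\qquad\sum_{r=0}^k\epsilon_r\le2\epsilon_0.\tag{2}$$

Let $W$ be the compact convex set of nonnegative $N\times E$ matrices with row sums at most 1 and column sums at most $2T$. An entry $w_{p,i}$ is a guess of how often coordinate $i$ watches point $p$.

Given $w\in W$, let
$$\sigma(p,q)=\max_i\min(w_{p,i},w_{q,i}).$$
Let $t(p,q)\in[0,k]$ be the number $t$ for which $\epsilon_t$ is closest to $\sigma(p,q)$. Thus strong competitors have small $t(p,q)$. Define the *depth* of $z$ relative to $p$ by $h_p(p)=0$ and, for $z\ne p$,
$$h_p(z)=\min\Big\{k,\ \min_{p=p_0,p_1,\dots,p_l=z}\ \max_{1\le j\le l}\big(j+t(p_{j-1},p_j)\big)\Big\}.$$
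Only walks with $l<k$ matter, so $h_p(z)$ is continuous in $w$. Prepending $p$ to a walk that starts at $q$ gives
$$h_p(z)\le1+\max\big(t(p,q),h_q(z)\big)\quad\text{for all }p,q,z.\tag{3}$$

**Claim 2** *For every $p$ and every integer $0\le r<k$, at most $\epsilon_r^{-4}$ indices $z$ have $h_p(z)<r+1$.*

**Proof:** For any index $q$, at most $1/\epsilon$ columns satisfy $w_{q,i}>\epsilon$. Each column has at most $2T/\epsilon$ entries greater than $\epsilon$. Hence at most $2T/\epsilon^2$ indices $q'$ have $\sigma(q,q')>\epsilon$.

A walk witnessing $h_p(z)<r+1$ has at most $r$ steps, and its $j$-th step has $\sigma>\epsilon_{r+1-j}$. Including the empty walk, the number of such walks is at most
$$\prod_{j=1}^r(1+2T\epsilon_j^{-2})\le\prod_{j=1}^r\epsilon_j^{-3}\le\epsilon_r^{-4}.\qquad\square$$

The test configuration of $p$ is the vector $u^p\in[0,1]^N$ given by
$$u^p_z=1-h_p(z)/k.$$
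It has $u^p_p=1$. By Claim 2 and (2), it has at most $n/2$ nonzero entries.

*The background.* We run all tests against a common random vector that contains parts of the test configurations. Let $\xi_1,\dots,\xi_N$ have law $\mu_G$ and be independent of each other and of $v$. Define the increasing function $\gamma(t)\ge0$ by $G(\gamma(t))=\epsilon_t^5$, and put
$$Y_z=\max_p\ \min\Big(u^p_z,\ \big(\xi_p-\gamma(h_p(z))\big)_+\Big).$$
The map $\xi\mapsto Y$ is a contraction. The contribution of $p$ to $Y$ never exceeds $u^p$. Therefore *the vector $Y\vee u^p$ does not depend on $\xi_p$*.

*The fixed point.* Record which coordinates actually watch $p$ by setting
$$b_{p,i}=\min\Big(1,\big(k\,a_{p,i}(Y\vee u^p,v)-6\big)_+\Big),\qquad
\tilde w_{p,i}=\mathbb E\,\frac{b_{p,i}}{\max(1,\sum_{i'}b_{p,i'})}.$$

**Claim 3** *Every row sum of $\tilde w$ lies in $[\frac14,1]$.*

**Proof:** The upper bound is immediate. An index $p$ contributes to $Y_z$ only if $h_p(z)<k$, and then with probability $\epsilon_{h_p(z)}^5$. By Claim 2 and (2), the expected number of nonzero entries of $Y$ is at most
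$$N\sum_{r=0}^{k-1}\epsilon_r^{-4}\epsilon_r^5\le2N\epsilon_0\le n/4.$$
So $Y\vee u^p$ is $n$-sparse with probability at least $\frac12$. By Claim 1(b), some $b_{p,i}$ equals 1 with probability at least $\frac14$. On that event the normalized terms sum to 1. □

Let $\Phi(w)$ be obtained from $\tilde w$ by scaling every column whose sum exceeds $2T$ down to sum exactly $2T$. For fixed $(\xi,v)$, all the quantities above are continuous in $w$. By bounded convergence, $\Phi$ is a continuous map from $W$ to $W$. Brouwer's theorem gives a matrix $w$ with $\Phi(w)=w$, which we now fix. It satisfies
$$w_{p,i}\le\tilde w_{p,i}\le\Pr[a_{p,i}(Y\vee u^p,v)>6/k].\tag{4}$$

**Claim 4** *Every column sum of $w$ is less than $2T$.*

**Proof:** Fix $i$. Let $J_r=\{p:w_{p,i}\ge\epsilon_r\}$ for $2\le r\le k$, and let $J_{k+1}=[N]$. For $0\le r<k$, let $u^{p,r}$ be $u^p$ truncated at height $1-r/k$, that is,
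$$u^{p,r}_z=1-\max(h_p(z),r)/k.$$
If $p,q\in J_{r+2}$, then $t(p,q)\le r+2$. By (3), $\max(h_p(z),r)\le3+\max(h_q(z),r)$, and the same holds with $p$ and $q$ exchanged. Hence
$$\|u^{p,r}-u^{q,r}\|_\infty\le3/k\quad\text{for }p,q\in J_{r+2}.\tag{5}$$

First consider $J_2$. If it is nonempty, fix $q\in J_2$. Apply (4), then (5) with $r=0$, and then Claim 1(a) conditionally on $Y$:
$$\sum_{p\in J_2}w_{p,i}\le\sum_p\Pr[a_{p,i}(Y\vee u^q,v)>1/k]\le T.\tag{6}$$

Now let $1\le r<k$, let $p,q\in J_{r+2}$, and put $\rho=2^{-1/k}$. Moving $(\xi,v)$ by at most $1/k$ changes $a_{p,i}(Y\vee u^p,v)$ by at most $2/k$. So (4) and Lemma 2 give
$$\Pr[a_{p,i}(Y\vee u^p,v)>4/k]\ge w_{p,i}^\rho.$$
The event on the left is independent of the event $\xi_p>\gamma(r)+1$, whose probability is $G(\gamma(r))^2=\epsilon_r^{10}$.

When $\xi_p>\gamma(r)+1$, we have $Y_z\ge u^p_z$ for all $z$ with $h_p(z)\le r$. The background then supplies the top part of $u^p$, and
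$$Y\vee u^p=Y\vee u^{p,r}.$$
Combining this with (5), we obtain
$$\epsilon_r^{10}\,w_{p,i}^\rho\le\Pr[a_{p,i}(Y\vee u^{q,r},v)>1/k].$$
Keep $q$ fixed and sum over $p$. Claim 1(a) gives
$$\sum_{p\in J_{r+2}}w_{p,i}^\rho\le T\epsilon_r^{-10}.$$

Since $1-\rho\ge1/(2k)$, every $p\notin J_{r+1}$ satisfies $w_{p,i}^{1-\rho}\le\epsilon_{r+1}^{1/(2k)}=\epsilon_r^{11}$. Therefore
$$\sum_{p\in J_{r+2}\setminus J_{r+1}}w_{p,i}\le T\epsilon_r.$$
Adding these bounds to (6) shows that the column sum is at most $T(1+2\epsilon_0)<2T$. □

A column that had been scaled down would have sum exactly $2T$. By Claim 4 there is no such column, so $w=\tilde w$. Summing all entries and using Claim 3 gives $N/4\le2TE$, as required. ■

## 4 Consequences

All norms on $\mathbb R^d$ are equivalent, so a change of norm affects $c$ in Theorem 2 only by a constant factor. The two theorems therefore combine as follows.

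**Corollary 1** *Fix a $d$-dimensional normed space $X$ and $0<c<1$. The least $E$ for which $H^s(X)$ has a $c$-embedding into $l_\infty^E$ satisfies*
$$\Omega\left(s\Big(\frac{\log\log s}{\log\log\log s}\Big)^d\right)\le E\le O\big(s(\log\log s)^d\log\log\log s\big).$$

**Distortion.** A bi-Lipschitz embedding with distortion $D$ yields a $c$-embedding for the sup norm with $c=\Omega(1/D)$. By Theorem 2, either $D=\Omega(\Lambda)$ or $E=\Omega(s\Lambda^d/D^{d+1})$.

**Corollary 2** *For a fixed $d$-dimensional normed space $X$, every bi-Lipschitz embedding of $H^s(X)$ into $l_\infty^{O(s)}$ has distortion $\Omega(\Lambda^{d/(d+1)})$.*

**Nearest neighbor search.** Consider any version of the reduction in [9] that uses a single $c$-embedding for all $s$-point subsets of a box as large as the one in Theorem 2. For fixed $c$, it must represent a query by superlinearly many coordinates, even on the line. Theorem 1 shows that this overhead need not exceed $(\log\log s)^{d+o(1)}$ in fixed dimension. Our lower bound does not apply to embeddings tailored to a particular database, or to data structures that do not use an embedding.

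## 5 Extensions

The bounds in Corollary 1 differ by a factor of $(\log\log\log s)^{d+1}$. Most of this gap comes from Lemma 2. Its exponent at distance $1/k$ is $1-\Theta(1/k)$, so each layer of competitors raises the size of the configuration to a power of order $k$. A constant power per layer would give the lower bound $\Omega(s(\log\log s)^d)$, which we suspect is the true order.

Two further questions concern Theorem 1. We do not know whether its dimension can be attained by a constant-distortion embedding at all scales simultaneously. Also, its coordinates are defined by infima over infinite families of sets, and it would be useful to have an embedding of the same dimension that can be evaluated in time nearly linear in $s$.
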